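# The Cost of Eliminating Inductive Data Types from Quasi-Descending Horn Clauses with Acyclic Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many new predicates are needed to remove inductive data types from Constrained Horn Clauses (CHCs) by fold/unfold transformations. We consider the class for which De Angelis, Fioravanti, Pettorossi, and Proietti state that their Elimination Algorithm terminates: the definite clauses have disjoint, quasi-descending slice decompositions, and the goals have variable arguments and no sharing cycles. We show that this termination theorem is false, by giving an input in the class on which every run is infinite. We then give a different unfolding rule that terminates on the whole class, in doubly exponential time. The bound is tight for one fixed set of constraint-free definite clauses. For that set, satisfiability is 2EXPTIME-complete, and doubly exponentially many predicates are needed however the atoms to be unfolded are chosen, provided that a round unfolds only atoms present at its start.

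**Keywords:** constrained Horn clauses, inductively defined data types, program transformation, termination, complexity.

## 1 Introduction

Many verification problems can be expressed as the satisfiability of a set of constrained Horn clauses. Solvers handle clauses over integers and booleans much better than clauses over lists and trees. For this reason De Angelis et al. (2018) proposed to remove the data structures before calling the solver. Their Algorithm $\mathcal E$ applies the fold/unfold rules (Tamaki and Sato 1984; Etalle and Gabbrielli 1996). It introduces a new predicate for each *sharing block*, that is, each group of atoms connected by variables of inductive type.

Their Theorem 3 states that $\mathcal E$ terminates on a class defined by *slice decompositions* and *sharing cycles*. The proof is a sketch, and no bound on the size of the output is stated. Later algorithms handle further examples, but leave the study of terminating classes aside (De Angelis et al. 2020, 2022).

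In this paper we ask how large the sharing blocks must become on this class, and hence what the elimination costs. Our contributions are the following.

1. Under the unfolding strategy of $\mathcal E$ the blocks may be unbounded. We give a terminating functional program in the class on which every run of $\mathcal E$, and of its extension $\mathcal{EC}$, is infinite (Sections 2 and 4). The partial correctness theorem and the experiments of De Angelis et al. (2018) are not affected.
2. We give an algorithm, called $\mathcal L$, that terminates on the whole class, with arbitrary integer and boolean constraints. For fixed definite clauses and a goal with $n$ atoms, its blocks have $2^{O(n)}$ atoms and it introduces $2^{2^{O(n)}}$ predicates. If every constructor has at most one non-basic argument, as for lists of integers, the blocks have at most $n$ atoms (Section 5).
3. We show that the double exponential is necessary for a fixed constraint-free program. This holds for every choice of the atoms to be unfolded that respects the marking discipline of $\mathcal E$. It also holds for the running time of every algorithm that outputs equisatisfiable propositional Horn clauses. When the only basic type is *bool*, satisfiability for the class is 2EXPTIME-complete (Section 6).

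The proofs are in the Appendix.

## 2 A Pair Counting Example

Consider the following OCaml program.

```
type nat  = Z | S of nat ;;
type pair = Pr of nat * nat ;;
let rec copy x = match x with Z -> Z | S y -> S (copy y) ;;
let rec pairs t = match t with
    | x :: y :: r -> Pr (copy x, copy y) :: pairs r
    | _ -> [] ;;
let skip t = match t with [] -> [] | _ :: r -> pairs r ;;
let rec wait n p = if n <= 0 then 1 else wait (n-1) p ;;
let rec count n u = match u with [] -> 0 | p :: r -> wait n p + count n r ;;
```

All these functions terminate. Dropping the first element of a list does not increase its number of pairs, so the following property holds:

$$\forall n\,\forall t.\ \ \mathit{count}\ n\ (\mathit{skip}\ t)\ \le\ \mathit{count}\ n\ (\mathit{pairs}\ t).$$

We give each side of the inequality its own copy $i\in\{0,1\}$ of the predicates, and obtain these clauses.

```
 1. copy_i(z,z) ←
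 2. copy_i(s(X),s(Y)) ← copy_i(X,Y)
 3. pairs_i([],[]) ←
 4. pairs_i([X],[]) ←
 5. pairs_i([X,X'|T],[pr(Y,Z)|U]) ← copy_i(X,Y), copy_i(X',Z), pairs_i(T,U)
 6. wait_i(N,P,R) ← N≤0, R=1
 7. wait_i(N,P,R) ← N>0, M=N−1, wait_i(M,P,R)
 8. count_i(N,[],R) ← R=0
 9. count_i(N,[P|U],R) ← R=R1+R2, wait_i(N,P,R1), count_i(N,U,R2)
10. skip([],[]) ←
11. skip([X|T],V) ← pairs_1(T,V)
12. false ← R1>R0, pairs_0(T,U), count_0(N,U,R0), skip(T,V), count_1(N,V,R1)
```

On a list $[X_1,X_2,\dots]$, side 0 groups $X_1$ with $X_2$, $X_3$ with $X_4$, and so on. Side 1 groups $X_2$ with $X_3$, $X_4$ with $X_5$, and so on. Omitting the integer arguments, the $j$-th group gives rise to the conjunction

$$L_j:\quad \mathit{copy}_i(X_j,Y_j),\ \mathit{copy}_i(X_{j+1},Z_j),\ \mathit{wait}_i(\mathit{pr}(Y_j,Z_j)),\qquad i=(j-1)\bmod 2 .$$

Consecutive conjunctions share a variable, so they form a chain. Clause 7 keeps each link intact while Algorithm $\mathcal E$ moves along the list and adds further links. As we will show, $\mathcal E$ introduces a predicate for

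$$B_k:\quad L_1,\dots,L_k,\ \mathit{pairs}_0(T,U),\ \mathit{count}_0(U),\ \mathit{pairs}_1([X_{k+1}|T],V),\ \mathit{count}_1(V)$$

for every odd $k\ge 3$.

## 3 Preliminaries

We use the setting of De Angelis et al. (2018). The *basic* types are *int* and *bool*. The other types are defined by constructors, and we assume that they are nonempty. A clause has the form $H\leftarrow c,B$, where $c$ is a constraint of linear integer arithmetic and booleans, $B$ is a conjunction of atoms, and $H$ is an atom (a *definite clause*) or *false* (a *goal*). The arguments of atoms are built from variables and constructors, so their subterms of basic type are variables.

A term, atom, or conjunction is *linear* if no variable occurs twice in it. We write $s\preceq t$ if $s$ is a subterm of $t$, and $s\prec t$ if it is a strict subterm. Variables and constants have height 0. The *sharing blocks* of a conjunction are its connected components, where two atoms are adjacent if they have a common non-basic variable.

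**Definition 1 (Sliced Clauses).** A *slice* of a definite clause chooses at most one non-basic argument position for each predicate, and deletes the constraint and all other arguments. It is *quasi-descending* if the remaining head is linear, the remaining body is linear, and every remaining body argument that has a variable in common with the head argument is a subterm of it.

We call a clause *sliced* if it has a *disjoint, quasi-descending slice decomposition*. This is a set of quasi-descending slices, no two of which retain a common variable, such that every non-basic position is chosen by one of them.

**Definition 2 (Acyclic Goals).** A goal is *acyclic* if the arguments of each atom are distinct variables and the goal has no *sharing cycle*. The latter means that the bipartite graph joining each atom to its non-basic variables is a forest.

Algorithm $\mathcal E$ starts from the goals and repeats three procedures until no new definition appears.

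- *Define-Fold.* For every sharing block $Q$ in the body of a current clause, introduce a *definition* $\mathit{newp}(V)\leftarrow Q$, unless a variant of it already exists. Here $V$ lists the basic variables of $Q$. Replace each block by the head of its definition and output the resulting clause.
- *Unfold.* Mark the body atoms of each new definition as unfoldable. Atoms produced by unfolding are not marked. Then, as long as possible, unfold an atom $A$ of a derived clause such that either (i) $A$ is unfoldable and strictly maximal, or (ii) all atoms of the body are unfoldable and none is strictly maximal. Resolvents with unsatisfiable constraints are discarded.
- *Replace.* If a body contains $p(t,u)$ and $p(t,w)$, and the first tuple of arguments of $p$ determines the second, unify $u$ with $w$ and delete one of the two atoms.

Here $A\prec A'$ means that some non-basic argument of $A$ contains a variable and is a strict subterm of an argument of $A'$. An atom $A$ is *strictly maximal* if $A\prec A'$ holds for no atom $A'$ of the body and $A''\prec A$ holds for some atom $A''$ of the body.

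Algorithm $\mathcal{EC}$ differs in that each definition also carries a constraint, which generalizes the constraint of the clause being folded.

## 4 Divergence of the Elimination Algorithm

Theorem 3 of De Angelis et al. (2018) states that $\mathcal E$ terminates when the definite clauses are sliced and the goals are acyclic.

Clauses 1–11 are sliced. For *copy*, *pairs*, and *skip*, one slice chooses the first arguments and another chooses the second arguments. For *wait* and *count*, a single slice chooses the second arguments. Goal 12 is acyclic, because its graph is a path.

**Theorem 1 (Divergence).** *Every run of Algorithm $\mathcal E$ on clauses 1–12 is infinite. The same holds for Algorithm $\mathcal{EC}$, for every generalization function.*

A step of the published proof sketch that fails is Property P5.2. It asserts that a bounded number of arguments contain all the repeated non-basic variables of a definition. In $B_k$ each of $Y_1,\dots,Y_k$ occurs twice, and no argument contains two of them.

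## 5 Eliminating Data Structures by Levels

The example shows that unfolding maximal atoms keeps the terms small but may let the blocks grow. We will give priority to the atoms that have fallen behind in reading their arguments.

The *skeleton* of a clause or conjunction is obtained by deleting the constraint and the basic arguments, and replacing each remaining basic variable by a dummy constant. Since subterms of basic type are variables, the skeleton of a resolvent is the resolvent of the skeletons.

From now on, an *argument* is an occurrence of an argument of a skeleton, and a *variable* is a non-basic one, unless we say otherwise. Two arguments *overlap* if they have a common variable.

**Definition 3 (Descending Clauses).** A definite clause is *descending* if its skeleton satisfies the following conditions.

- **(D1)** The head is linear and the body is linear.
- **(D2)** A body argument that overlaps a head argument is a subterm of it.
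- **(D3)** No two arguments of one body atom overlap the same head argument.

Every sliced clause is descending. Indeed, by disjointness, overlapping arguments are chosen by the same slice. Thus (D1) and (D2) follow from quasi-descent, and (D3) holds because a slice chooses at most one argument of each atom.

We treat one goal at a time. Given an acyclic goal with $n$ atoms, root each tree of its forest at an atom, and number the atoms $1,\dots,n$ in preorder. Then each atom has at most one variable in common with the earlier atoms. We call this number the *level* of the atom and of its arguments. Atoms produced by unfolding inherit the level of the unfolded atom.

**Definition 4 (Lagging Atoms).** An argument is *lagging* in a conjunction if it overlaps some argument of lower level, but is not a subterm of any argument of lower level. An atom is *lagging* if it has a lagging argument.

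---

**Algorithm $\mathcal L$.**

*Input:* A set *Cls* of descending clauses and an acyclic goal $G$.

*Output:* An equisatisfiable set of clauses whose predicates have basic types only.

Assign levels to the atoms of $G$ and apply *Define-Fold* to $G$, regarding the levels as part of each definition.

**while** some definition $D$ has not been unfolded **do**

1. *Select.* If the body of $D$ has lagging atoms, let $A$ be one of the highest level among them. Otherwise, let $A$ be an atom of the lowest level in the body.
2. *Unfold.* Resolve $A$ with every clause of *Cls* whose head unifies with it.
3. Apply *Define-Fold* to the resolvents.

---

The algorithm copies constraints without inspecting them, and it does not use *Replace*.

In our example, as long as a *wait* atom is lagging, no atom of lower level is unfolded. Clause 7 reproduces the skeleton of the block, and clause 6 removes the *wait* atom. So the chain is not extended while that atom waits.

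Let $h$ be the maximal height of an argument in *Cls*. Let $a$ bound the arities of the predicates, and let $r\geq2$ bound the arities of the constructors. Put $w=1+a\,r^{h+1}$. An atom whose arguments have height at most $h$ has at most $w$ symbols, including its basic variables.

**Theorem 2 (Correctness and Termination).** *Let Cls be a set of descending clauses and $G$ an acyclic goal with $n$ atoms, and let $s$ be their total size. Then $\mathcal L$ terminates, and its output has basic types only and is satisfiable iff $\mathit{Cls}\cup\{G\}$ is. Moreover:*

1. *The body of every definition has at most $n^2(w+1)^n$ atoms, each with at most $w$ symbols.*
2. *The running time is $2^{2^{\mathrm{poly}(s)}}$. For fixed Cls and goals over its predicates, the number of definitions is $2^{2^{O(n)}}$.*
3. *If every constructor has at most one non-basic argument, then every definition has at most $n$ body atoms, and there are $2^{\mathrm{poly}(s)}$ definitions.*

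## 6 Lower Bounds

Call an algorithm a *variant of $\mathcal E$* if it alternates *Define-Fold* with unfolding, and possibly with *Replace*, subject to one restriction. In each round it may unfold any of the body atoms of a new definition, but not the atoms produced by those unfoldings. This is the restriction imposed by the marking in $\mathcal E$. Both $\mathcal E$ and $\mathcal L$ are variants of $\mathcal E$. We do not require the choice of atoms to be computable.

**Theorem 3 (Optimality).** *There are a fixed set $\mathit{Cls}_0$ of sliced clauses, without constraints or basic variables, and acyclic goals $G_x$ with $3n+6$ atoms, for $x\in\{0,1\}^n$ and $n\ge1$, such that:*

1. *Given $x$, it is 2EXPTIME-hard to decide whether $\mathit{Cls}_0\cup\{G_x\}$ is satisfiable.*
2. *No algorithm transforms every $\mathit{Cls}_0\cup\{G_x\}$ into an equisatisfiable set of propositional Horn clauses in time $2^{2^{o(n)}}$.*
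3. *For $x=0^n$, every run of a variant of $\mathcal E$ that terminates with an equisatisfiable output introduces at least $2^{2^n-2}$ definitions.*

On inputs without basic variables, the variants of $\mathcal E$ do output propositional clauses. Point 2 does not apply to translations that add integer arguments in order to encode trees.

**Corollary 4.** *Satisfiability of sliced (or descending) clauses with acyclic goals, when the only basic type is bool, is 2EXPTIME-complete.*

We now give the construction. Its idea is that a single clause can push a ternary constructor one level down three trees. A pipeline of $n$ such calls aligns three words of length $2^n$ letter by letter.

By padding and the time hierarchy theorem, we can fix a language $K\subseteq\{0,1\}^+$ with the following properties. It is decidable in time $2^{O(2^n)}$, it is not decidable in time $O(2^{2^{n/2}})$, it is 2EXPTIME-hard, and it contains every word $0^n$. (Take a disjoint union of languages witnessing the last three properties.) For $x=x_1\cdots x_n$, let $N=2^n$ and consider the word of length $N$

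$$e(x)=x_1^{2^{n-1}}\,x_2^{2^{n-2}}\cdots x_n^{1}\,\triangleleft .$$

We use the equality $\mathrm{DTIME}(2^{O(N)})=\mathrm{ASPACE}(N)$ (Chandra et al. 1981). It gives an alternating machine that, started in configuration $e(x)$, stays within its $N$ cells and accepts iff $x\in K$. Configurations are words over a finite alphabet $\Gamma$, and the letter $\triangleleft$ stands for the head in the initial state.

We may assume the following about the machine.

- It first runs a binary counter on a separate track, for at least $2^{N-1}$ steps.
- Universal configurations have exactly two successors.
- It accepts by erasing both tape and head, reaching the word $\#^N$.

Let $\mathit{Step}(u,u_0,u_1)$ hold if $u$ is universal with successors $u_0,u_1$, or $u$ is existential and $u_0=u_1$ is a successor of $u$. Written on three tracks, *Step* is a regular language over $\Gamma^3$. Fix a nondeterministic automaton for it, with initial state $q_0$ and a single final state $q_f$.

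An *accepting tree* is a finite binary tree labeled by words of $\Gamma^N$, in which every leaf is labeled $\#^N$ and every inner node is related to its two children by *Step*. Thus $x\in K$ iff there is an accepting tree with root $e(x)$. Every such tree has height at least $2^{N-1}$.

We use one type, whose constructors are the letters of $\Gamma$, *stop*, *node*, *fork*, *step*, and *tri*. The set $\mathit{Cls}_0$ consists of the clauses below, where $a,b,c$ range over $\Gamma$ and $p,q,r$ range over the states of the automaton.

```
copy(a,a) ←
copy(node(X,Y),node(X',Y')) ← copy(X,X'), copy(Y,Y')
all_a(a) ←
all_a(node(X,Y)) ← all_a(X), all_a(Y)

even(stop,stop) ←
even(step(C,stop,stop),stop) ← all_#(C)
even(step(C,step(C0,T1,T2),step(C1,T3,T4)),
     fork(tri(D,D0,D1),fork(fork(U1,U2),fork(U3,U4)))) ←
        copy(C,D), copy(C0,D0), copy(C1,D1),
        even(T1,U1), even(T2,U2), even(T3,U3), even(T4,U4)
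odd(step(C,T0,T1),fork(U0,U1)) ← even(T0,U0), even(T1,U1)

zip(stop,stop) ←
zip(fork(X,Y),fork(X',Y')) ← zip(X,X'), zip(Y,Y')
zip(node(X,Y),node(X',Y')) ← zip(X,X'), zip(Y,Y')
zip(tri(node(X1,Y1),node(X2,Y2),node(X3,Y3)),
    node(tri(X1',X2',X3'),tri(Y1',Y2',Y3'))) ←
        copy(X1,X1'), copy(X2,X2'), copy(X3,X3'),
        copy(Y1,Y1'), copy(Y2,Y2'), copy(Y3,Y3')

ok(stop) ←
ok(fork(X,Y)) ← ok(X), ok(Y)
ok(X) ← run_{q0,qf}(X)
run_{p,r}(node(X,Y)) ← run_{p,q}(X), run_{q,r}(Y)
run_{p,q}(tri(a,b,c)) ←      for each transition from p to q on (a,b,c)

first(step(C,T0,T1),D) ← copy(C,D)
in_a(node(X,Y),Y') ← all_a(X), copy(Y,Y')
start(◁) ←
```

Every clause is sliced: one slice chooses all first arguments, and another chooses all second arguments, if there are any. The goal $G_x$ is

$$
\begin{aligned}
\mathit{false}\leftarrow{}&\mathit{even}(T,U_0),\ \mathit{zip}(U_0,U_1),\dots,\mathit{zip}(U_{n-1},U_n),\ \mathit{ok}(U_n),\\
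&\mathit{odd}(T,V_0),\ \mathit{zip}(V_0,V_1),\dots,\mathit{zip}(V_{n-1},V_n),\ \mathit{ok}(V_n),\\
&\mathit{first}(T,W_0),\ \mathit{in}_{x_1}(W_0,W_1),\dots,\mathit{in}_{x_n}(W_{n-1},W_n),\ \mathit{start}(W_n).
\end{aligned}
$$

Its graph consists of three paths that meet at $T$, so it is acyclic.

## 7 Related Work and Conclusions

We have shown that data structures can be removed from all sliced clauses with acyclic goals, although the strategy of Algorithm $\mathcal E$ does not always remove them. The worst-case cost is doubly exponential.

The scheme of unfolding, defining, and folding comes from the elimination of unnecessary variables (Proietti and Pettorossi 1995), and it is related to deforestation (Wadler 1990). Limet and Salzer (2006) use unfolding and definition introduction to derive closure and decidability results for tree tuple languages. These works have their own classes and termination theorems, about which we make no claim. Algorithm $\mathcal L$ takes *Define-Fold* unchanged from De Angelis et al. (2018), apart from recording levels. Its new ingredients are the selection rule and the invariant that bounds the blocks.

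Constraint-free descending clauses with two arguments are close to linear tree bimorphisms and to linear extended top-down tree transducers. Such relations preserve regular tree languages, so the decidability of the constraint-free case is to be expected. Arnold and Dauchet (1982) showed that they are not closed under composition, using patterns that group a spine with different offsets. Section 2 uses the same idea, and combines it with a clause that holds a pair without consuming it. Engelfriet et al. (2017) determine the composition hierarchies of these transducers. Those results concern expressive power, whereas Theorem 3 concerns cost as the number of atoms grows.

Intersection nonemptiness for tree automata is EXPTIME-complete (Seidl 1994), which already gives EXPTIME-hardness for goals whose atoms are all unary. Theorem 3 raises this by one exponential, with fixed definite clauses. For words, Barceló et al. (2013) study acyclic conjunctions of rational relations. Dong and Li (2026) classify the complexity of a different problem, namely whether a pipeline of stateful list traversals can be safely fused.

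We have not implemented $\mathcal L$. It remains to be seen how its output compares with that of $\mathcal{EC}$ as input to a solver.

## Appendix

### Proof of Theorem 1

In each round we follow the resolvent that uses clause 5 for *pairs*, clause 7 for *wait*, clause 9 for *count*, and clause 11 for *skip*. These clauses have atoms in their bodies. So after the first unfolding of a round some atom is not unfoldable, and Case (ii) no longer applies. Note also that an atom whose non-basic arguments are all variables is never strictly maximal.

*Constraints.* The constraints along this branch are satisfiable. More precisely, for every $m$ they have a solution in which the first arguments of all *wait* and *count* atoms are at least $m$. This holds for goal 12. It is preserved by clause 7, by clause 9 (whose variables $R1$ and $R2$ are fresh), and by generalizing or dropping the constraint. Hence neither $\mathcal E$ nor $\mathcal{EC}$ discards the branch. We now omit the integer arguments.

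*The first round.* The body of goal 12 is one block and has no strictly maximal atom, so any atom may be unfolded first. That choice determines which other atoms become strictly maximal and are unfolded.

| First atom | Further atoms unfolded | Resulting body |
|---|---|---|
| $\mathit{pairs}_0$ | $\mathit{count}_0,\ \mathit{skip}$ | $B_1$ |
| $\mathit{count}_0$ | $\mathit{pairs}_0,\ \mathit{skip}$ | $B_1$ |
| $\mathit{skip}$ | $\mathit{pairs}_0,\ \mathit{count}_0$ | $B_1$ |
| $\mathit{count}_1$ | $\mathit{skip},\ \mathit{pairs}_0,\ \mathit{count}_0$ | $B'$ |

Here $B'$ is

$$L_1,\ \mathit{pairs}_0(T,U),\ \mathit{count}_0(U),\ \mathit{pairs}_1([X_2|T],[P|V]),\ \mathit{wait}_1(P),\ \mathit{count}_1(V).$$

*From $B_k$ to $B_{k+2}$.* In $B_k$ the strictly maximal atoms are the *wait* atoms and the $\mathit{pairs}_1$ atom. Unfolding a *wait* atom does not change the non-basic arguments. Unfolding $\mathit{pairs}_1$ makes the bindings

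$$T=[X_{k+2}|T'],\qquad V=[\mathit{pr}(Y_{k+1},Z_{k+1})|V'].$$

Now $\mathit{count}_1$ and $\mathit{pairs}_0$ are strictly maximal. Unfolding $\mathit{count}_1$ completes $L_{k+1}$. Unfolding $\mathit{pairs}_0$ makes the bindings

$$T'=[X_{k+3}|T''],\qquad U=[\mathit{pr}(Y_{k+2},Z_{k+2})|U'].$$

Then $\mathit{count}_0$ is strictly maximal, and unfolding it completes $L_{k+2}$. Each of these atoms stays strictly maximal until it is unfolded, so the order does not matter. The only unfoldable atoms left are *copy* atoms with variable arguments. Hence the round ends with body $B_{k+2}$.

*From $B'$ to $B_3$.* In $B'$ the strictly maximal atoms are $\mathit{wait}_0$ and $\mathit{pairs}_1$. Unfolding the latter binds $P$ to $\mathit{pr}(Y_2,Z_2)$. Then $\mathit{wait}_1$, $\mathit{pairs}_0$, and $\mathit{count}_0$ are unfolded as above, and the round ends with body $B_3$.

*Replace does not apply.* In these bodies, two atoms with the same predicate are $\mathit{copy}_i$ or $\mathit{wait}_i$ atoms, and they have no non-basic argument in common. To merge them, the integer arguments would have to determine the non-basic ones. This is false for both predicates.

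Each $B_k$ is a single block with $3k+4$ atoms. In a terminating run every definition is unfolded, and every resulting block has a definition. Such a run would therefore contain a definition for every $B_k$ with $k\ge3$ odd, which is impossible. ∎

### Proof of Theorem 2

In Lemmas 1–3 we work with skeletons. Call a conjunction with levels in $\{1,\dots,n\}$ *tidy* if it satisfies the following conditions.

- **(T1)** The atoms of each level form a linear conjunction.
- **(T2)** Of two overlapping arguments, one is a subterm of the other.
- **(T3)** Each atom has at most one argument that overlaps an argument of lower level.
- **(T4)** Every argument has height at most $h$.
- **(T5)** For all $i<j$, at most $w$ arguments of level $i$ overlap lagging arguments of level $j$.

The body of $G$ is tidy: (T3) holds by the choice of levels, and no argument is lagging because all arguments are variables. Each sharing block of a tidy conjunction is tidy, because overlapping arguments lie in the same block.

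**Lemma 1.** *Let $A$, of level $m$, be the atom selected in a tidy conjunction. Then:*

- *(a) no argument of level above $m$ is lagging;*
- *(b) an argument of $A$ that overlaps an argument of lower level is lagging;*
- *(c) an argument that overlaps an argument $t$ of $A$ is a subterm of $t$.*

*Proof.* Point (a) is immediate from the selection rule. If $A$ is lagging, (b) follows from (T3). Otherwise there is no atom of level below $m$, and (b) holds vacuously.

Suppose that (c) fails. By (T2), $t$ is a strict subterm of some argument $s$. Choose $s$ of maximal size and, among those, of lowest level. By (T1), its level is not $m$. If its level is below $m$, then $t$ overlaps $s$ but is not lagging, contrary to (b). If its level is above $m$, then $s$ overlaps the lower-level argument $t$. By the choice of $s$, it is not a subterm of any argument of lower level. So $s$ is lagging, contrary to (a). ∎

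**Lemma 2.** *Let $Q$ be tidy. Let $Q'$ be obtained by resolving its selected atom $A$ with a descending clause $H\leftarrow B$. Then $Q'$ is tidy.*

*Proof.* Let $m$ be the level of $A$, and write $A_k$ and $H_k$ for the $k$-th arguments. The atoms $A$ and $H$ are linear and have no common variable. So their most general unifier $\vartheta$ superposes them, and it has the following properties.

- The atom $A\vartheta$ is linear, and the height of $A_k\vartheta$ is the larger of the heights of $A_k$ and $H_k$. Hence it is at most $h$.
- Distinct variables of $Q$ are mapped to linear terms with no common variable. The same holds for distinct variables of $H\leftarrow B$.

Call an argument of $Q'$ *old* if it is $s\vartheta$ for an argument $s$ of $Q$ outside $A$. Call it *new* if it is $u\vartheta$ for an argument $u$ of $B$. By (D1), the new atoms form a linear conjunction.

If $u$ has no variable of $H$, then $u\vartheta=u$ and it overlaps no other argument. Otherwise, by (D2), $u\preceq H_k$ for some $k$, and so $u\vartheta\preceq A_k\vartheta$. We then say that $u\vartheta$ *comes from* $A_k$. We obtain two facts.

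- **(F1)** If old arguments $s\vartheta$ and $t\vartheta$ overlap, then $s$ and $t$ overlap.
- **(F2)** If an old argument $s\vartheta$ overlaps a new argument that comes from $A_k$, then $s$ overlaps $A_k$. By Lemma 1(c), $s\preceq A_k$. Hence both arguments are subterms of the linear term $A_k\vartheta$.

In particular, if an old argument $t\vartheta$ overlaps an argument of lower level in $Q'$, then $t$ overlaps an argument of lower level in $Q$.

*(T1).* The old atoms of each level remain linear, and the new atoms are linear. By (F2) and (T1) for $Q$, an old argument of level $m$ overlaps no new argument.

*(T2).* For two old arguments, use (F1). For an old and a new argument, use (F2) and the fact that two subterms of a linear term with a common variable are nested.

*(T3).* For old atoms this follows from the remark after (F2). If an argument of a new atom overlaps an argument of lower level, then it comes from an argument $A_k$ that does so too. By (T3) for $Q$ there is at most one such $k$. By (D3), at most one argument of the new atom comes from $A_k$.

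*(T4).* By Lemma 1(c) and (D2), every argument of $Q'$ is either an unchanged argument of $Q$ or $B$, or a subterm of some $A_k\vartheta$.

*(T5).* We first prove the following claim.

> (∗) If an old argument $t\vartheta$ is lagging in $Q'$ and $t$ is not lagging in $Q$, then $t$ has level above $m$ and is a subterm of an argument of $A$.

Indeed, $t$ overlaps an argument of lower level in $Q$. As it is not lagging, $t\preceq s$ for some $s$ of lower level. If $s$ were outside $A$, then $t\vartheta\preceq s\vartheta$ would show that $t\vartheta$ is not lagging in $Q'$. So $s$ is an argument of $A$, which proves (∗).

Now fix $i<j$, and suppose first that $j>m$. By Lemma 1(a) and (∗), every lagging argument of level $j$ in $Q'$ is a subterm of an argument of $A\vartheta$. Every argument of level $i$ that overlaps one of them contains a variable of $A\vartheta$. By (T1) these variables are distinct, and $A\vartheta$ has at most $w$ variables.

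Suppose next that $j\le m$. Then the arguments of level $i$ are old. Let such an argument $s\vartheta$ overlap a lagging argument of level $j$.

- If the latter is an old argument $t\vartheta$, then $t$ is lagging in $Q$ by (∗), and $s$ overlaps $t$ by (F1).
- If it is new, then $j=m$ and $s$ overlaps an argument of $A$ by (F2). That argument is lagging in $Q$ by Lemma 1(b).

In both cases $s$ was already counted in (T5) for $Q$, so the count does not increase. ∎

**Lemma 3.** *A tidy conjunction that is a single sharing block has at most $n^2(w+1)^n$ atoms.*

*Proof.* Call an atom a *source* if it has no variable in common with an atom of lower level. Insert the atoms one at a time, in order of increasing level, and count the sharing blocks formed so far. By (T1), an inserted atom can share variables only with earlier atoms of lower level. There are three cases.

- A source increases the count by one.
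- An atom that is neither a source nor lagging leaves the count unchanged. By (T3), just one of its arguments overlaps earlier arguments, and that argument is a subterm of an earlier argument $s$. So all its earlier neighbors are already in the block of $s$.
- A lagging atom of level $j$ decreases the count by at most the number of lower-level arguments that overlap its lagging argument. By (T2), each of these is a subterm of the lagging argument. By (T1), it therefore overlaps no other argument of level $j$.

By (T5), the total decrease is at most $w\,n(n-1)/2$. The final count is 1, so there are at most $1+w\,n(n-1)/2\le wn^2$ sources.

Let $q_j$ be the number of atoms of level at most $j$, and let $s_j$ be the number of sources of level $j$. Each other atom of level $j$ contains a variable of an atom of lower level, and by (T1) these variables are distinct. Thus $q_j\le(w+1)\,q_{j-1}+s_j$. It follows that

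$$q_n\le(w+1)^{n-1}\sum_j s_j\le n^2(w+1)^n. \qquad ∎$$

*Points 1 and 2.* By Lemma 2 and induction, the body of every definition is tidy. Point 1 follows from Lemma 3 and (T4).

A body therefore has at most $\ell=w\,n^2(w+1)^n$ symbols. Each symbol is a predicate with a level, a constructor, or one of at most $\ell$ variables (basic or not). Up to renaming, there are at most $(\ell+ns+s+1)^{\ell}$ bodies. So $\mathcal L$ terminates.

We have $\ell=2^{\mathrm{poly}(s)}$ in general, and $\ell=2^{O(n)}$ for fixed *Cls*. In the latter case the number of predicates and constructors is constant, and the bound on the number of bodies is $2^{2^{O(n)}}$. Two bodies can be compared by trying all orders of their atoms, which stays within the stated time.

*Point 3.* Here every argument has at most one variable. The graph joining the atoms of a tidy conjunction to their variables is then a forest. Indeed, on a cycle, an atom of highest level would share two distinct variables with atoms of lower level, contrary to (T3).

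We show by induction that every definition has at most one atom of each level. In the notation of Lemma 2, it suffices to show that no two new atoms lie in the same block of $Q'$.

Otherwise, take a shortest path between two distinct new atoms. Its inner atoms are old. Its first and last variables are distinct, by (T1). Since each $A_k\vartheta$ has at most one variable, they belong to arguments that come from two different arguments of $A$. By (F1) and (F2), the variables of these two arguments are connected in $Q$ by a path that avoids $A$. This gives a cycle, a contradiction.

An argument of height at most $h$ now has at most $1+hr$ symbols. So the bodies have polynomial size, and there are $2^{\mathrm{poly}(s)}$ of them.

*Equisatisfiability.* The output has basic types by construction. Let $M$ be the least model of *Cls*. For each definition $\mathit{newp}(V)\leftarrow Q$, let $I(\mathit{newp})$ be the set of values of $V$ that extend to a valuation making $Q$ true in $M$.

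Distinct blocks have no common non-basic variable. So, for given values of the basic variables, a folded body is true in $I$ iff the body before folding can be made true in $M$. Since unfolding is sound, $I$ is a model of the definite clauses of the output.

Conversely, suppose that a valuation makes $Q$ true in $M$, with proof trees having $k$ nodes in total. The clause at the root of the tree for the selected atom yields a resolvent whose body is true in $M$, with proof trees having $k-1$ nodes in total. By induction on $k$, the atoms that replace its blocks are derivable from the output. Hence so is the corresponding instance of $\mathit{newp}(V)$.

Thus $I$ is the least model of the definite clauses of the output. The folded goal holds in $I$ iff $G$ holds in $M$. ∎

### Proof of Theorem 3

A *word term* is a term built from *node* and letters. It is *perfect of height $n$* if all its leaves are at depth $n$, and it then codes the word formed by its leaves. We code an accepting tree by writing $\mathit{step}(C,T_0,T_1)$ for an inner node and $\mathit{step}(C,\mathit{stop},\mathit{stop})$ for a leaf, where $C$ codes the label. The predicate *copy* is the identity relation on word terms.

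**Lemma 4.** *The body of $G_x$ has a true instance with $T=t$ in the least model of $\mathit{Cls}_0$ iff $t$ codes an accepting tree with root $e(x)$.*

*Proof.* Let $D,D_0,D_1$ be word terms. By induction on $k$, the predicate *zip* can be applied $k$ times to $\mathit{tri}(D,D_0,D_1)$ iff none of the three terms has a leaf at depth less than $k$. The result is a complete binary tree of *node* constructors, which at each address $\alpha\in\{0,1\}^k$ carries $\mathit{tri}(D|_\alpha,D_0|_\alpha,D_1|_\alpha)$.

Hence $n$ applications of *zip* followed by *ok* succeed iff the three terms are perfect of height $n$ and the words they code satisfy *Step*. Both *zip* and *ok* accept *stop* and distribute over *fork*.

Measure depth in $t$ along the second and third arguments of *step*. It follows that the first line of $G_x$ can be satisfied iff every subterm at even depth has one of three forms:

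- *stop*;
- $\mathit{step}(C,\mathit{stop},\mathit{stop})$, where $C$ is a word term all of whose letters are $\#$;
- a *step* term with two *step* children, where the three labels are perfect of height $n$ and satisfy *Step*.

The second line says that $t$ is a *step* term and that the same condition holds at every odd depth. The third line says that the label of the root is

$$\mathit{node}(C_1,\mathit{node}(C_2,\dots,\mathit{node}(C_n,\triangleleft)\dots)),$$

where each $C_i$ is a word term all of whose letters are $x_i$.

The code of an accepting tree with root $e(x)$ satisfies all three conditions. Conversely, suppose that they hold. The root label contains $\triangleleft$, so the root has the third form. Every label therefore belongs to one of the checked triples, and is perfect of height $n$. So the leaves are labeled $\#^N$, the root is labeled $e(x)$, and $t$ codes an accepting tree. ∎

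*Points 1 and 2.* By Lemma 4, $\mathit{Cls}_0\cup\{G_x\}$ is unsatisfiable iff $x\in K$. Since 2EXPTIME is closed under complement, Point 1 follows. Propositional Horn satisfiability is decidable in polynomial time. An algorithm as in Point 2 would therefore decide $K$ in time $2^{2^{o(n)}}$, contrary to the choice of $K$.

*Point 3.* Consider a terminating run with $d$ definitions and an equisatisfiable output. The output is propositional, and it is unsatisfiable because $0^n\in K$. The body of $G_{0^n}$ is a single block, so the predicate defined for it is derivable. As there are only $d$ predicates, it has a derivation of height at most $d$, where height counts the nodes on a longest branch.

We claim that, if $\mathit{newp}$ has a derivation of height $k$ from the output, then the body $Q$ of its definition has a ground instance in which every atom has a proof from $\mathit{Cls}_0$ of height at most $k$.

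We argue by induction on $k$. The clause at the root of the derivation was obtained by folding a body $Q'$ derived from $Q$. The blocks of $Q'$ have no common variables. By the induction hypothesis, $Q'$ has a ground instance in which all atoms have proofs of height at most $k-1$.

A *Replace* step only instantiates a body and removes a duplicate atom, so the same is true of the body before those steps. Each atom of the corresponding ground instance of $Q$ either occurs in that body, or is the head of a clause instance whose body atoms all occur in it. This is where we use the restriction on variants of $\mathcal E$. The claim follows.

By the claim and Lemma 4, some atom $\mathit{even}(t,u)$ has a proof of height at most $d$, where $t$ codes an accepting tree with root $e(0^n)$. That tree has height at least $2^{N-1}$, and each recursive call of *even* descends two levels. Hence $d\ge2^{N-2}=2^{2^n-2}$. ∎

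### Proof of Corollary 4

Hardness is Point 1 of Theorem 3. For membership, apply $\mathcal L$ to each goal. The output has doubly exponentially many clauses, each with at most exponentially many boolean variables. Grounding it gives a propositional Horn formula of doubly exponential size, whose satisfiability is decidable in time polynomial in that size. ∎
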